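# Exact bandwidths for kernel estimation of density functionals are equivalent uniformly over all densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of $\psi_r=\int f^{(r)}f$ has two exact bandwidths: $g_{\rm MSE}$ minimizes its mean squared error and $g_{\rm BA}$ makes it unbiased. Chacón and Tenreiro proved that their relative difference is $O(n^{-1/(r+\nu+1)})$ for a kernel of order $\nu$ and a fixed density with $r+\nu+2$ bounded derivatives. We show that the same bound holds for every $n\ge2$ and every density with finite $\psi_r$, with a constant that does not depend on the density. The kernel must satisfy a decay condition and a monotonicity condition. Both hold for all Gaussian-based kernels, and the second is necessary apart from a borderline case. The rate is optimal. We also bound the efficiency loss of $g_{\rm BA}$ uniformly, at a rate that is optimal when $r=0$ or $r\ge\nu$. Under one more decay condition, $g_{\rm MSE}$ is unique beyond a sample size that does not depend on the density. The asymptotically optimal bandwidth admits no such uniform bound on its efficiency loss.

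**Keywords:** bias-annihilating bandwidth, density functional, distribution-free bound, exact optimal bandwidth, kernel estimator.

**AMS Subject Classification:** 62G05, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be independent real random variables with density $f$, and let $r\ge0$ be even. We are concerned with the functional
$$\psi_r=\int f^{(r)}f=(-1)^{r/2}\int (f^{(r/2)})^2 .$$
We take the second expression as the definition. It makes sense on the class $\mathcal F_r$ of densities whose weak derivatives up to order $r/2$ are square integrable. Given a kernel $L$ and a bandwidth $g>0$, the estimator under study is
$$\hat\psi_r(g)=\frac1{n^2g^{r+1}}\sum_{i,j=1}^nL^{(r)}\Big(\frac{X_i-X_j}{g}\Big).$$

Such estimators are the basic component of plug-in bandwidth selectors (Wand and Jones, 1995). Hall and Marron (1987) analyzed the version without diagonal terms, and Bickel and Ritov (1988) found the best rates of convergence for the problem. Jones and Sheather (1991) observed that the diagonal terms can cancel the leading smoothing bias, which leads to the usual asymptotically optimal bandwidth $g_0$. Non-smooth densities were considered by van Es and Hoogstrate (1994). For $r=0$, Giné and Nickl (2008) controlled the bias by Sobolev smoothness alone.

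The closest work is that of Chacón and Tenreiro (2012), cited below as CT with the numbering of its preprint. They study a minimizer $g_{\rm MSE}$ of $\mathrm{MSE}(g)=\mathbb E\{\hat\psi_r(g)-\psi_r\}^2$ and a zero $g_{\rm BA}$ of the bias. For a kernel of order $\nu$, put
$$\alpha=1/(r+\nu+1).$$
Their Theorem 5 shows that $g_0/g_{\rm MSE}-1$ and $g_{\rm BA}/g_{\rm MSE}-1$ are $O(n^{-\alpha})$ for each fixed density with $r+\nu+2$ bounded continuous derivatives. We know of no later improvement of it. That theorem gives the same rate for $g_0$ and $g_{\rm BA}$, but the computations in CT separate them clearly. In their examples the efficiency of $g_{\rm BA}$ exceeds 90% from $n=10$ onwards, while that of $g_0$ can be below 10% at $n=100$.

We show that this difference is a matter of uniformity. Under conditions on the kernel only, our main result gives
$$\sup_{f\in\mathcal F_r}\Big|\frac{g_{\rm BA}}{g_{\rm MSE}}-1\Big|\le Cn^{-\alpha},\qquad \sup_{f\in\mathcal F_r}\frac{\mathrm{MSE}(g_{\rm BA})}{\mathrm{MSE}(g_{\rm MSE})}\le1+Cn^{-\alpha}\qquad(n\ge2).$$
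The suprema run over the whole domain of the functional, with no bound on any norm of $f$. For $g_0$, the second supremum is infinite at every $n$, even over two-component normal mixtures.

The reason for the uniformity is that the equation defining $g_{\rm BA}$ itself limits the roughness of $f$ at scale $g_{\rm BA}$. A frequency splitting like the one in the proof of Nash's (1958) inequality turns this into a bound on the derivative of the variance.

Section 2 deals with existence and uniqueness. Section 3 contains the main theorem. Section 4 returns to a fixed density and lowers the smoothness needed in the theorem of CT. Section 5 uses normal mixtures to obtain lower bounds, and Section 6 contains the proofs.

## 2. Existence and uniqueness of the exact bandwidths

Write $\varphi_F(t)=\int e^{itx}F(x)dx$ and
$$\theta_k=\frac1{2\pi}\int|t|^k|\varphi_f(t)|^2dt,\qquad \mathcal F_k=\{f:\theta_k<\infty\}.$$
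Then $\psi_r=(-1)^{r/2}\theta_r$, and the classes $\mathcal F_k$ decrease with $k$. For the kernel, put
$$\ell=\varphi_L,\qquad M=(-1)^{r/2}L^{(r)},\qquad \mu=M(0),\qquad m_j=\int u^jL(u)du .$$
The first two of the following assumptions are those of CT.

- **(L1)** $L$ is symmetric and integrable, with $\int L=1$. Its derivatives of orders $0,\dots,r$ are bounded and square integrable, $M$ is continuous at zero, and $\mu>0$.
- **(L2)** For some even $\nu\ge2$ we have $\int|u^\nu L(u)|du<\infty$, $m_1=\dots=m_{\nu-1}=0$ and $(-1)^{\nu/2}m_\nu<0$.
- **(L3)** The functions $t^{r+1}\ell(t)$ and $t^{r+2}\ell'(t)$ are bounded.
- **(L4)** The function $\Phi(t)=t^{r+1}\{1-\ell(t)\}$ satisfies $\Phi'(t)>0$ for all $t>0$.

With $\kappa=|m_\nu|/\nu!$, (L2) gives $1-\ell(t)\sim\kappa t^\nu$ as $t\to0$.

The Gaussian-based kernels of Wand and Schucany (1990), which CT use in their case study, satisfy all four conditions for every $r$ and $\nu$. Indeed, $\ell(t)=e^{-t^2/2}\sum_{s<\nu/2}(t^2/2)^s/s!$ decreases strictly on $(0,\infty)$.

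Condition (L4) also holds for every symmetric unimodal density $L$ that satisfies (L1)–(L3). By Khinchine's theorem, such an $L$ is a mixture of uniform densities on intervals $(-Z,Z)$, so $(t\ell(t))'=\mathbb E\cos(tZ)$. This characteristic function vanishes at infinity by (L3), hence is less than 1 for $t\neq0$. Therefore $t^{-r}\Phi'(t)=r\{1-\ell(t)\}+1-\mathbb E\cos(tZ)>0$. This covers the kernels proportional to $(1-x^2)_+^k$ with integer $k\ge r+1$, for which $\ell$ and its derivatives are $O(|t|^{-k-1})$.

**Theorem 1.**

a) *Under (L1) and (L2), $g_{\rm MSE}$ and $g_{\rm BA}$ exist for all $n\ge2$ and $f\in\mathcal F_r$.*

b) *Under (L1)–(L4), $g_{\rm BA}$ is unique.*

c) *If (L1)–(L4) hold and $t^{r+3}\ell''(t)$ is bounded, there is $n_1=n_1(L,r)$ such that $g_{\rm MSE}$ is unique for all $n\ge n_1$ and all $f\in\mathcal F_r$.*

Part a) is Theorems 1 and 2 of CT on a larger class, with essentially their proof. CT leave uniqueness open. Wherever it is not guaranteed, our statements apply to every choice of the bandwidths.

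## 3. Uniform behavior of the exact bandwidths

Our main result is the following.

**Theorem 2.** *Assume (L1)–(L4). There is a constant $C=C(L,r)$ such that, for every $n\ge2$ and every $f\in\mathcal F_r$,*
$$\Big|\frac{g_{\rm BA}}{g_{\rm MSE}}-1\Big|\le Cn^{-\alpha}\tag{1}$$
*and*
$$\mathrm{MSE}(g_{\rm BA})\le(1+Cn^{-\gamma})\,\mathrm{MSE}(g_{\rm MSE}),\tag{2}$$
*where $\gamma=1/2$ if $r=0$ and $\gamma=\alpha$ if $r\ge2$.*

The theorem applies to the Laplace density when $r=2$, and to discontinuous or unbounded square integrable densities when $r=0$. The density may also change arbitrarily with $n$. We have not computed a numerical value for $C$.

Some condition like (L4) is unavoidable.

**Theorem 3.** *Assume (L1) and (L2), and suppose that $\Phi'(t_0)<0$ for some $t_0>0$. Then there is $\lambda>1$ such that, for every large $n$, some density in $\bigcap_k\mathcal F_k$ has two bias-annihilating bandwidths whose ratio is at least $\lambda$.*

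For such a kernel, (1) fails even if $n^{-\alpha}$ is replaced by any other sequence tending to zero. Among kernels satisfying (L1)–(L3), the only undecided case is that in which $\Phi'$ is nonnegative and has a positive zero.

## 4. The asymptotically optimal bandwidth

The bandwidth of Jones and Sheather is
$$g_0=c_0n^{-\alpha},\qquad c_0=\{\mu/(\kappa\theta_{r+\nu})\}^{\alpha}.$$
It is defined precisely when $f\in\mathcal F_{r+\nu}$. For such $f$, let $\tau=\int f^{(\nu/2)}(f^2)^{(\nu/2)}$ and, with $\delta_{r0}$ the Kronecker symbol,
$$\Gamma=(2r+1)\theta_0\|M\|_2^2+4\delta_{r0}\,\nu\mu\Big(\frac{\tau}{\theta_\nu}-\theta_0\Big),\qquad D=-\frac{c_0\alpha^2\Gamma}{\mu^2}.$$
In this section $f$ is fixed and $n\to\infty$.

**Theorem 4.**

a) *Assume (L1), (L2), $\ell\le1$ and $\int|u|M(u)^2du<\infty$. If $f\in\mathcal F_{r+\nu}$, then $g_0/g_{\rm MSE}\to1$,*
$$n^\alpha\Big(\frac{g_{\rm BA}}{g_{\rm MSE}}-1\Big)\to D\quad\text{and}\quad n^{(2\nu+2)\alpha}\{\mathrm{MSE}(g_{\rm BA})-\mathrm{MSE}(g_{\rm MSE})\}\to\Big(\frac{\alpha\Gamma}{\mu c_0^r}\Big)^2 .$$

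b) *Assume (L1)–(L4). If $f\in\mathcal F_r\setminus\mathcal F_{r+\nu}$, then $n^\alpha g_{\rm MSE}\to0$ and $n^\alpha(g_{\rm BA}/g_{\rm MSE}-1)\to0$.*

Part a) requires no more of the kernel than Theorem 5 b) of CT, since $\ell\le1$ is also used in the proof of their Theorem 4. Its kernel conditions follow from (L1)–(L4). Indeed, (L4) gives $\ell\le1$, and (L3) puts $t^r\ell(t)$ and its derivative in $L_2$, so that $(1+|u|)M(u)\in L_2$.

Of the density, part a) requires only that $g_0$ be defined. This is weaker than having $r+\nu$ bounded derivatives: for even $k$, smoothing with a normal density and applying monotone convergence gives $\theta_k\le\|f^{(k)}\|_\infty$.

The rate for $g_0$, in contrast, depends on further smoothness. Put $\Lambda(T)=\int_{|t|>T}|t|^{r+\nu}|\varphi_f(t)|^2dt$.

**Theorem 5.** *Assume the conditions of Theorem 4 a) and $\int|u^{\nu+2}L(u)|du<\infty$.*

a) *If $\Lambda(T)=o(1/T)$ as $T\to\infty$, in particular if $f\in\mathcal F_{r+\nu+1}$, then*
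$$n^\alpha(g_0/g_{\rm MSE}-1)\to D+\delta_{r0}\,\alpha c_0\theta_0/\mu .$$

b) *Let $0<\lambda\le1$. If $\Lambda(T)=O(T^{-\lambda})$, then $g_0/g_{\rm MSE}-1=O(n^{-\lambda\alpha})$. The converse holds if $1-\ell(t)\le\kappa t^\nu$ for all $t$.*

The last inequality holds for nonnegative kernels and for Gaussian-based kernels. For these, $\Lambda(T)=O(1/T)$ is therefore the exact condition for $g_0$ to attain the rate $n^{-\alpha}$. It amounts to about $(r+\nu+1)/2$ derivatives in $L_2$.

*Remark 1.* For $r\ge2$, our limits for the two bandwidth ratios agree with those of CT. For $r=0$, both exceed the constants printed in their preprint by $\alpha c_0\theta_0/\mu$. The difference comes from the bias term $-n^{-1}\psi_r$. When their equation (18) is refined, this term is absorbed in the remainder, but it is not negligible if $r=0$.

## 5. Case study: normal mixture densities

Normal mixtures with at most two components provide all our lower bounds. Let $\phi$ be the standard normal density and $\phi_\sigma(x)=\phi(x/\sigma)/\sigma$.

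**Theorem 6.** *Assume (L1)–(L4).*

a) *For $f=\phi$ we have $D<0$. If also $r\ge\nu$, then*
$$\liminf n^\alpha\{\mathrm{MSE}(g_{\rm BA})/\mathrm{MSE}(g_{\rm MSE})-1\}>0 .$$

b) *Let $r=0$. There is $c>0$ such that, for every large $n$, some two-component normal mixture satisfies $\mathrm{MSE}(g_{\rm BA})\ge(1+cn^{-1/2})\,\mathrm{MSE}(g_{\rm MSE})$.*

c) *For every fixed $n\ge2$, there is a sequence of two-component normal mixtures along which $g_0/g_{\rm MSE}\to0$ and $\mathrm{MSE}(g_0)/\mathrm{MSE}(g_{\rm MSE})\to\infty$.*

Thus the exponent in (1) is always optimal, and the exponent in (2) is optimal if $r=0$ or $r\ge\nu$. For second-order kernels this settles every $r$. The worst relative bandwidth error has exact order $n^{-1/(r+3)}$. The worst relative excess of MSE has exact order $n^{-1/2}$ for $r=0$ and $n^{-1/(r+3)}$ for $r\ge2$. We do not know the best exponent in (2) when $2\le r<\nu$.

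## 6. Proofs

A dot denotes the operator $g\,d/dg$, and we write $\rho=n^{-\alpha}$. Up to the end of the proofs of Theorems 1 and 2, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $L$ and $r$. Put
$$\ell_0=\ell,\qquad\ell_1(t)=t\ell'(t),\qquad\ell_2(t)=t\ell_1'(t),\qquad\omega(t)=\min(1,|t|^\nu).$$
By (L2), $\ell_1(t)\sim-\nu\kappa t^\nu$ and $\ell_2(t)=O(t^\nu)$ as $t\to0$.

The function $M_g(x)=g^{-r-1}M(x/g)$ has Fourier transform $t^r\ell(gt)$. For even $N\in L_2$, let $U(N)=n^{-2}\sum_{i\ne j}N(X_i-X_j)$. Then
$$(-1)^{r/2}\hat\psi_r(g)=a(g)+U(M_g),\qquad a(g)=\frac{\mu}{ng^{r+1}}.$$
Define
$$R(g)=\frac1{2\pi}\int t^r\ell(gt)|\varphi_f(t)|^2dt,\qquad H=\theta_r-(1-n^{-1})R,\qquad G=H/a .$$
By Plancherel's identity, $(-1)^{r/2}$ times the bias is
$$b=a-H=a(1-G).$$
Hence $\mathrm{MSE}=b^2+V$, where $V(g)=\operatorname{Var}U(M_g)$. Note that $|H|\le C\theta_r$.

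The density $\tilde f$ of $X_1-X_2$ is bounded by $\tilde f(0)=\theta_0$. So $U$ is a bounded linear map into $L_2(\mathbb P)$. Counting pairs of indices gives
$$\operatorname{Cov}\{U(N_1),U(N_2)\}=A_1\xi_1+A_2\xi_2-A_0\xi_0,\tag{3}$$
with $A_1=4(n-1)(n-2)n^{-3}$, $A_2=2(n-1)n^{-3}$, $A_0=(4n-6)(n-1)n^{-3}$ and
$$\xi_0=\int N_1\tilde f\int N_2\tilde f,\qquad \xi_1=\int(N_1*f)(N_2*f)f,\qquad \xi_2=\int N_1N_2\tilde f .$$
Since $\varphi_{N_i}\varphi_f$ is integrable, Fourier inversion yields
$$\xi_1=\frac1{4\pi^2}\iint\varphi_{N_1}(s)\varphi_{N_2}(t)\,\Xi(s,t)\,ds\,dt,\qquad\Xi(s,t)=\varphi_f(s)\varphi_f(t)\varphi_f(-s-t).\tag{4}$$
We denote by $z_1\le z_2\le z_3$ the ordered values of $|s|,|t|,|s+t|$, so that $z_3\le2z_2$. This ordering is the usual device in product estimates for Sobolev spaces.

**Lemma 1.** *Assume (L1)–(L4), and let $f\in\mathcal F_r$.*

a) *$H(g)\asymp\int t^r\{n^{-1}+\omega(gt)\}|\varphi_f(t)|^2dt$. In particular, $H(u)\le CH(g)$ for $u\le g$.*

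b) *$cG\le\dot G\le CG$, and $b$ has a unique zero $g_{\rm BA}$.*

c) *With $x=\log(g/g_{\rm BA})$, $\bar x=\min(1,|x|)$ and $W=\max(a,H)$, we have $|b(g)|\ge c\,\bar x\,W(g)$.*

*Proof.* By (L4), the functions $1-\ell$ and $k=(r+1)(1-\ell)-\ell_1=t^{-r}\Phi'$ are positive on $(0,\infty)$. They are continuous, of exact order $t^\nu$ at zero, and have positive limits at infinity by (L3). So both are $\asymp\omega$. Now
$$H=\frac1{2\pi}\int t^r\big[n^{-1}+(1-n^{-1})\{1-\ell(gt)\}\big]|\varphi_f|^2,$$
$$a\dot G=(r+1)H+\dot H=\frac1{2\pi}\int t^r\big[(r+1)n^{-1}+(1-n^{-1})k(gt)\big]|\varphi_f|^2 .$$
This proves a) and the inequalities in b). These show that $G$ increases strictly from $0$ to $\infty$, and that $|\log G(g)|\ge c|x|$. Finally, $|b|=W(1-e^{-|\log G|})$, which gives c). □

Under (L3), Plancherel's identity and dominated convergence show that $g\mapsto M_g$ is continuously differentiable in $L_2$. Its dot derivative $M_{1,g}$ has Fourier transform $t^r\ell_1(gt)$. If $t^{r+3}\ell''(t)$ is bounded, there is also a continuous second dot derivative $M_{2,g}$, with transform $t^r\ell_2(gt)$. Write $M_{0,g}=M_g$ and $U_j(g)=U(M_{j,g})$. Then $\dot U_0=U_1$ in $L_2(\mathbb P)$, and
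$$\dot V=2\operatorname{Cov}(U_0,U_1),\qquad\ddot V=2\operatorname{Var}U_1+2\operatorname{Cov}(U_0,U_2),$$
the second formula holding under the additional condition.

The next lemma is the key estimate. Put $\beta(t)=(1+|t|)^{-1}$, $P(t)=|\varphi_f(t/g)|$ and
$$Q=\int\beta P,\qquad Q_2=\int P^2=2\pi g\theta_0 .$$

**Lemma 2.** *Assume (L1)–(L4). Let $(j,k)$ be $(0,1)$ or $(1,1)$, or also $(0,2)$ if $t^{r+3}\ell''(t)$ is bounded. Then, for all $n\ge2$, $f\in\mathcal F_r$ and $g>0$,*
$$|\operatorname{Cov}(U_j,U_k)|\le Ca^2(GQ+Q_2)\le C\rho\,a^2(1+G)^{3/2}.$$

*Proof.* Let $w(t)=t^r\omega(t)$ and $E=\int wP^2$. By Lemma 1 a),
$$E\le Cg^{r+1}H\le CG/n=CG\rho^{r+\nu+1}.\tag{5}$$
The functions $p_i(t)=t^r\ell_i(t)$ satisfy $|p_j|,|p_k|\le C\beta$. Since $k\ge1$, we also have $|p_k|\le Cw$. On $[0,\infty)$ the function $\beta$ decreases, while $w$ increases and satisfies $w(2z)\le2^{r+\nu}w(z)$. Therefore
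$$|p_j(s)p_k(t)|\le C\beta(z_1)w(z_3)\le C\beta(z_1)\{w(z_2)w(z_3)\}^{1/2}.$$

Apply (3) and (4) with $N_1=M_{j,g}$ and $N_2=M_{k,g}$, and rescale $s$ and $t$ by $g$. Split the integral according to which of $s$, $t$, $s+t$ is smallest in modulus. With that variable fixed, apply the Cauchy–Schwarz inequality to the other two factors. This gives
$$|\xi_1|\le Cg^{-2r-2}\int\beta(s)P(s)\int(w^{1/2}P)(t)\,(w^{1/2}P)(s+t)\,dt\,ds\le Cg^{-2r-2}QE .$$
Since $P\le1$, we also have
$$|\xi_0|\le g^{-2r-2}\int|p_j|P^2\int|p_k|P^2\le Cg^{-2r-2}QE,$$
and
$$|\xi_2|\le\theta_0\|M_{j,g}\|_2\|M_{k,g}\|_2\le Cg^{-2r-2}Q_2 .$$
Together with (5), these bounds prove the first inequality.

For $0<u\le1$ we have $\int_{|t|>u}\beta^2/w\le4u^{1-r-\nu}$, because $r+\nu\ge2$. Hence
$$Q\le\int_{|t|\le u}P+2E^{1/2}u^{(1-r-\nu)/2},\qquad Q_2\le\int_{|t|\le u}P^2+Eu^{-r-\nu}.\tag{6}$$
Take $u=\rho$, and use $P\le1$ and (5). We obtain $Q\le C\rho(1+G^{1/2})$ and $Q_2\le C\rho(1+G)$, which proves the second inequality. □

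**Lemma 3.** *Assume (L1)–(L4), and let $\bar x$ and $W$ be as in Lemma 1. For all $g>0$,*
$$|V(g)-V(g_{\rm BA})|\le C\rho\,\bar x\,W(g)^2,\qquad|V(g)^{1/2}-V(g_{\rm BA})^{1/2}|\le C\rho^{1/2}|b(g)| .$$

*Proof.* Let $Z=a(1+G)^{3/4}$, and let $u$ range over the interval $I$ with endpoints $g$ and $g_{\rm BA}$. If $g<g_{\rm BA}$, then $G(u)\le1$, so $Z(u)\le2a(g)(g/u)^{r+1}$. If $g>g_{\rm BA}$, then $G(u)\ge1$, and Lemma 1 gives
$$Z(u)\le2H(u)G(u)^{-1/4}\le CH(g)(u/g_{\rm BA})^{-c/4}.$$
In both cases,
$$\int_IZ(u)^p\,\frac{du}u\le C\bar x\,W(g)^p,\qquad p=1,2 .$$
By Lemma 2, $|\dot V|\le C\rho Z^2$, which gives the first claim. By Minkowski's inequality, the left side of the second claim is at most
$$\int_I\{\operatorname{Var}U_1(u)\}^{1/2}\frac{du}u\le C\rho^{1/2}\bar x\,W(g).$$
Lemma 1 c) completes the proof. □

*Proof of Theorem 1 a) and b).* The functions $b$ and $V$ are continuous, and $b\to\infty$ as $g\to0$. The random variable $T_g=(-1)^{r/2}g^{r+1}\hat\psi_r(g)$ is bounded by $\|M\|_\infty$ and tends to $\mu$ as $g\to\infty$. Hence $b\to-\theta_r$, so $b$ has a zero. Moreover,
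$$\mathrm{MSE}(g)=\theta_r^2-2\theta_r\mu g^{-r-1}\{1+o(1)\}\qquad(g\to\infty).$$
It follows that the minimum is attained and that
$$\mathrm{MSE}(g_{\rm MSE})<\theta_r^2 .\tag{7}$$
Part b) is contained in Lemma 1. □

*Proof of Theorem 2.* Take $g=g_{\rm MSE}$. Since $\mathrm{MSE}(g)\le\mathrm{MSE}(g_{\rm BA})=V(g_{\rm BA})$, Lemmas 1 and 3 give
$$c\,\bar x^2W(g)^2\le b(g)^2\le V(g_{\rm BA})-V(g)\le C\rho\,\bar x\,W(g)^2 .\tag{8}$$
So $\bar x\le C\rho$. Choose $n_0=n_0(L,r)$ such that $C\rho\le1/2$ for $n\ge n_0$. For these $n$ we have $|x|\le C\rho$, and (1) follows.

For $n<n_0$, (7) gives $a(g_{\rm MSE})\le C\theta_r$, whereas $a(g_{\rm BA})=H(g_{\rm BA})\ge\theta_r/n$. Thus $(g_{\rm BA}/g_{\rm MSE})^{r+1}\le Cn_0$, and (1) holds with a larger constant.

For every $n\ge2$ and $g>0$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathrm{MSE}(g_{\rm BA})\le\{V(g)^{1/2}+C\rho^{1/2}|b(g)|\}^2\le(1+C^2\rho)\,\mathrm{MSE}(g).\tag{9}$$
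This is (2) with $\gamma=\alpha$.

It remains to improve the exponent when $r=0$. By (9) we may assume $n\ge n_0$. After rescaling the data we may also assume $g_{\rm BA}=1$. Then $g_{\rm MSE}\in[1/2,2]$ and, by Lemma 1, $\int\omega|\varphi_f|^2\le C/n$. For the rest of the proof, $g\in[1/2,2]$.

Fix an even real Schwartz function $K$ with $\varphi_K=1$ on $[-1,1]$ and $\varphi_K=0$ outside $[-2,2]$. Put
$$u=K*f,\qquad v=f-u,\qquad v_0=M_g*f-u,\qquad v_1=M_{1,g}*f,$$
and let $q=\|u\|_\infty$ and $\eta=q+n^{-1/2}$. The Fourier multipliers that produce $v_0$ and $v_1$ from $f$ are bounded by $C\min(|t|^\nu,|t|^{-1})$. By Plancherel's identity and the Cauchy–Schwarz inequality,
$$\|u^{(\nu/2)}\|_2+\|v\|_2+\|v_i\|_2+\|v_i\|_\infty\le Cn^{-1/2},\qquad i=0,1 .$$
We use Moser's inequality $\|(u^2)^{(k)}\|_2\le C_k\|u\|_\infty\|u^{(k)}\|_2$, valid for bounded $u$ with $k$ derivatives in $L_2$ (Taylor, 2011, Chapter 13, Section 3). It gives
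$$\Big|\int u^2v_1\Big|\le C\|(u^2)^{(\nu/2)}\|_2\Big\{\int|t|^{-\nu}\ell_1(gt)^2|\varphi_f(t)|^2dt\Big\}^{1/2}\le Cq/n .$$
Expanding the products, we see that $\int(u+v)(u+v_0)v_1$ and $\int(u+v)v_1^2$ are at most $C\eta/n$ in modulus. Furthermore,
$$\Big|\int f(u+v_0)\Big|\le C\eta,\qquad\Big|\int fv_1\Big|=|\dot R|\le C/n,\qquad\theta_0\le2q\|u\|_1+2\|v\|_2^2\le C\eta .$$
Now (3) yields $|\dot V|+\operatorname{Var}U_1\le C\eta n^{-2}$. We also have $|b(g)|\ge c|x|/n$. Repeating the argument for (9), and then maximizing over $x$, we get
$$\mathrm{MSE}(1)\le(1+C\eta)\,\mathrm{MSE}(g),\qquad\mathrm{MSE}(1)-\mathrm{MSE}(g)\le\frac{C\eta|x|-cx^2}{n^2}\le\frac{C\eta^2}{n^2}.\tag{10}$$

Let $A=A(L)$ be a large constant. If $q\le An^{-1/2}$, the first inequality in (10) proves (2). Suppose then that $q>An^{-1/2}$.

The function $u$ vanishes at infinity, and $\|u'\|_\infty\le2q$ by Bernstein's inequality. On an interval $J$ of length $1/16$, it therefore stays within $q/16$ of its value at the centre. Also $|\int_Jv|\le Cn^{-1/2}$. As $f\ge0$ and $A$ is large, $u$ cannot take the value $-q$. So it takes the values $q$ and $q/2$.

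Consider two intervals of length $1/16$ centred at points where these values are taken. For $A$ large, each has probability at least $q/64$, and the values of $M_g*f=u+v_0$ on one differ from those on the other by at least $q/4$. Hence $\operatorname{Var}\{(M_g*f)(X_1)\}\ge cq^3$. The variance of a U-statistic is at least that of its linear projection, so
$$V(g)\ge4(n-1)^2n^{-3}\operatorname{Var}\{(M_g*f)(X_1)\}\ge cq^3/n .$$
The second inequality in (10) now bounds the relative excess of MSE by $C/(nq)\le Cn^{-1/2}$. □

*Proof of Theorem 1 c).* For $n\ge n_0$, all minimizers lie in the interval $|x|\le C\rho$. There $|1-G|\le C\rho$, and so $|b|\le C\rho a$. For $n$ large, depending only on $L$ and $r$, Lemma 1 gives
$$|\dot b|=|(r+1)b+a\dot G|\ge ca,\qquad|\ddot b|\le(r+1)^2a+|\ddot R|\le C(a+H)\le Ca .$$
By Lemma 2, $|\ddot V|\le C\rho a^2$. The second derivative of the MSE with respect to $x$ is thus
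$$2\dot b^2+2b\ddot b+\ddot V\ge(c-C\rho)a^2 .$$
This is positive for $n\ge n_1(L,r)$, so the minimizer is unique. □

*Proof of Theorem 3.* There are $0<t_1<t_2$ and $y>0$ with $\Phi(t_1)>y>\Phi(t_2)$. If $\Phi>0$ on $(0,\infty)$, take $t_1=t_0$ and $t_2$ slightly larger. Otherwise take $t_2$ with $\Phi(t_2)\le0$ and $t_1$ near zero, where $\Phi$ is positive.

Let $F$ be the Fejér–de la Vallée-Poussin density, for which $\varphi_F(t)=(1-|t|)_+$. Put $\sigma=ny/(6\pi\mu)$ and
$$f(x)=\sigma^{-1}F(x/\sigma)(1+\cos x).$$
For $\sigma\ge2$ this is a density, and
$$\varphi_f(t)=\varphi_F(\sigma t)+\tfrac12\varphi_F(\sigma(t-1))+\tfrac12\varphi_F(\sigma(t+1)).$$
The three terms have disjoint compact supports, up to endpoints, and $\int\varphi_F^2=2/3$. For fixed $g$ and $n\to\infty$, we get $\sigma H(g)\to\{1-\ell(g)\}/(6\pi)$; the central term contributes nothing because $\ell(0)=1$. Equivalently, $G(g)\to\Phi(g)/y$.

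So $b(t_1)<0<b(t_2)$ for large $n$. Since $b(0+)=\infty$ and $b(\infty)=-\theta_r$, there is one zero in $(0,t_1)$ and another in $(t_2,\infty)$. Take $\lambda=t_2/t_1$. □

*Proof of Theorem 4.* a) Constants may now depend on $f$. We first show that
$$|t^r\ell(t)|\le C(1+|t|).\tag{11}$$
This is clear for $r=0$. For $r\ge2$, write $t^r\ell(t)=(-1)^{r/2}\int L(x)\,\partial_x^re^{itx}dx$. Split $e^{itx}$ with a smooth cutoff $\chi(x/N)$, where $N\ge2$, $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Integrating the inner part by parts gives
$$|t^r\ell(t)|\le C\int_{|x|\le2N}|M|+C(1+|t|)^r\int_{|x|\ge N}|L|\le C(\log N)^{1/2}+C(1+|t|)^rN^{-2}.$$
Here we used the Cauchy–Schwarz inequality and $\int(1+|x|)M^2<\infty$. The choice $N=(2+|t|)^r$ proves (11).

Next we expand $\dot V$, using (3) with $N_1=N_2=M_g$. Because $\ell'$ is bounded, $|\ell_1(t)|\le C|t|^\nu/(1+|t|)$. With (11), this gives, for all $g>0$,
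$$g^{r-\nu}|s^r\ell(gs)\,t^r\ell_1(gt)|\le C\frac{1+g|s|}{1+g|t|}|t|^{r+\nu}\le Cz_3^{r+\nu}\le C(z_2z_3)^{(r+\nu)/2}.$$
As in Lemma 2, the integral of the last expression against $|\Xi|$ is at most $C\|\varphi_f\|_1\theta_{r+\nu}$. This is finite because $r+\nu\ge2$. We may therefore differentiate (4) under the integral sign and let $g\to0$:
$$g^{r-\nu}\dot\xi_1\to-\delta_{r0}\frac{2\nu\kappa}{4\pi^2}\iint t^\nu\,\Xi(s,t)\,ds\,dt=-2\delta_{r0}\nu\kappa\tau .\tag{12}$$

Also $\xi_2=g^{-2r-1}\int M(u)^2\tilde f(gu)du$, and $\tilde f$ has a bounded continuous derivative since $\theta_1<\infty$. Hence $g^{2r+1}\dot\xi_2\to-(2r+1)\theta_0\|M\|_2^2$. Finally $\xi_0=R^2$ and, with $S=\kappa\theta_{r+\nu}$, dominated convergence gives $\theta_r-R\sim Sg^\nu$ and $\dot R\sim-\nu Sg^\nu$. Therefore, as $g\to0$ and $n\to\infty$,
$$b=a\{1+o(1)\}-Sg^\nu\{1+o(1)\},\qquad\dot b=-(r+1)a-\nu Sg^\nu\{1+o(1)\},$$
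$$\dot V=-\frac{2g}{\mu^2}\Big\{(2r+1)\theta_0\|M\|_2^2\,a^2+4\delta_{r0}\nu\mu\Big(\frac\tau{\theta_\nu}-\theta_0\Big)aSg^\nu+o(a^2+ag^\nu)\Big\}.$$

Both exact bandwidths tend to zero. To see this, note that $\theta_r-R(g)$ is continuous and tends to $\theta_r$ at infinity. It is positive, since $\ell\le1$, while $\ell<1$ and $\varphi_f\ne0$ on a punctured neighbourhood of zero. So for each $\varepsilon>0$, $|b|$ is bounded away from zero on $[\varepsilon,\infty)$, uniformly in large $n$. On the other hand $b(g_{\rm BA})=0$, and
$$\limsup_n b(g_{\rm MSE})^2\le\inf_{g>0}\{\theta_r-R(g)\}^2=0 .$$

At $g_{\rm MSE}$ we have $2b\dot b=-\dot V$, so the expansions give $|b|\le Cg(a+g^\nu)$. It follows that $Sg^\nu/a=(g/g_0)^{1/\alpha}$ tends to 1 at $g_{\rm MSE}$, and likewise at $g_{\rm BA}$. Writing $a_0=a(g_0)$, we then have, uniformly between these two bandwidths,
$$\dot b=-\alpha^{-1}a_0\{1+o(1)\},\qquad\dot V=-2g_0a_0^2\mu^{-2}\{\Gamma+o(1)\}.$$

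Let $x=\log(g_{\rm MSE}/g_{\rm BA})$. Then $b(g_{\rm MSE})=-\alpha^{-1}a_0x\{1+o(1)\}$, and the equation $2b\dot b=-\dot V$ gives $x/g_0\to\alpha^2\Gamma/\mu^2$. This is the stated limit $D$. Moreover,
$$\mathrm{MSE}(g_{\rm BA})-\mathrm{MSE}(g_{\rm MSE})=V(g_{\rm BA})-V(g_{\rm MSE})-b(g_{\rm MSE})^2=g_0^2a_0^2\{\alpha^2\Gamma^2\mu^{-4}+o(1)\}.$$
Since $g_0a_0=\mu c_0^{-r}n^{-(\nu+1)\alpha}$, part a) follows.

b) For fixed $g$ we have $G(g)\to\infty$ as $n\to\infty$, so $g_{\rm BA}\to0$. By Fatou's lemma, $g^{-\nu}\{\theta_r-R(g)\}\to\infty$ as $g\to0$. The equation $G(g_{\rm BA})=1$ then forces $g_{\rm BA}=o(\rho)$, and (1) gives $g_{\rm MSE}=o(\rho)$.

Between the two bandwidths we have $G\asymp1$ and $Q_2=2\pi g\theta_0=o(\rho)$. Fix $A\ge1$ and use (5) and (6) with $u=A\rho$. For large $n$,
$$Q\le(2A\rho Q_2)^{1/2}+C\rho A^{-1/2}.$$
As $A$ is arbitrary, $Q=o(\rho)$. The first inequality of Lemma 2 now gives $\dot V=o(\rho)a^2$, uniformly between the two bandwidths. Inserting this in (8) yields $x=o(\rho)$. □

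*Proof of Theorem 5.* Let $e(t)=1-\{1-\ell(t)\}/(\kappa t^\nu)$. Then $|e(t)|\le C\min(1,t^2)$, and $e(t)\to1$ as $|t|\to\infty$. Put
$$\Delta(g)=\frac1{2\pi}\int t^{r+\nu}e(gt)|\varphi_f(t)|^2dt,$$
which tends to zero with $g$. At $g=g_{\rm BA}$, the equation $b=0$ reads
$$1-g^{r+1}\theta_r/\mu=(1-n^{-1})(g/g_0)^{1/\alpha}\{1-\Delta(g)/\theta_{r+\nu}\}.$$
Taking logarithms,
$$\alpha^{-1}\log(g_0/g_{\rm BA})=-\frac{\Delta(g_{\rm BA})}{\theta_{r+\nu}}\{1+o(1)\}+\delta_{r0}\frac{\theta_0g_0}{\mu}+o(g_0).\tag{13}$$
By Fubini's theorem, $|\Delta(g)|\le Cg^2\int_0^{1/g}T\Lambda(T)dT$. This is $o(g)$ in case a), and $O(g^\lambda)$ if $\Lambda(T)=O(T^{-\lambda})$. Together with (13) and Theorem 4 a), this proves a) and the direct part of b).

For the converse, (13) and Theorem 4 a) give $\Delta(g_{\rm BA})=O(n^{-\lambda\alpha})$. By assumption $e\ge0$, and $e\ge1/2$ outside some interval $[-T_0,T_0]$. Hence $\Lambda(T_0/g_{\rm BA})\le4\pi\Delta(g_{\rm BA})$. Since $\Lambda$ is monotone and $g_{\rm BA}\sim c_0n^{-\alpha}$, we conclude that $\Lambda(T)=O(T^{-\lambda})$. □

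*Proof of Theorem 6.* a) For $f=\phi$ we have $\varphi_{f^2}(t)=\theta_0e^{-t^2/4}$. So $\tau/\theta_\nu=(4/3)^{(\nu+1)/2}\theta_0>\theta_0$, and $\Gamma>0$ for all $r$ and $\nu$. By Theorem 4 a), the excess of MSE has exact order $\rho^{2\nu+2}$. By (3),
$$\mathrm{MSE}(g_{\rm MSE})\le V(g_{\rm BA})=O(n^{-1}+n^{-2}g_{\rm BA}^{-2r-1})=O(\rho^{r+\nu+1}+\rho^{2\nu+1}).$$
The right side is $O(\rho^{2\nu+1})$ when $r\ge\nu$, which proves the claim.

b) We mark quantities computed for the density $\phi$ by $[\phi]$. By (12) and $\tau[\phi]>0$, there is $g_1>0$ with $\dot\xi_1[\phi](g_1)<0$. Define $y>0$ by $y^2g_1(\theta_0-R(g_1))[\phi]=\mu$, and let
$$f=\varepsilon\phi+(1-\varepsilon)\phi_{n^2},\qquad\varepsilon=yn^{-1/2}.$$
The characteristic function of the second component has $L_1$ norm $O(n^{-2})$. It follows that $\theta_0=O(1/n)$ and $G(g_1)\to1$. By Lemma 1 b), $g_{\rm BA}\to g_1$.

Uniformly for $g$ near $g_1$, (4) gives
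$$\xi_1=\varepsilon^3\xi_1[\phi]+O(n^{-2}),\qquad\dot\xi_1=\varepsilon^3\dot\xi_1[\phi]+O(n^{-2}),$$
while $\xi_2$, $\dot\xi_2$, $R$ and $\dot R$ are $O(\theta_0)$. Therefore $V=O(n^{-5/2})$ and $\dot V\le-cn^{-5/2}$ on a fixed neighbourhood of $g_1$, for large $n$. Lemma 1 b) also gives $|b(g_{\rm BA}e^x)|\le C|x|/n$ for $|x|\le1$. With $x=\zeta n^{-1/2}$ and a small fixed $\zeta>0$,
$$\mathrm{MSE}(g_{\rm BA})-\mathrm{MSE}(g_{\rm BA}e^x)\ge(c\zeta-C\zeta^2)n^{-3}\ge c'n^{-3}.$$
Dividing by $\mathrm{MSE}(g_{\rm MSE})=O(n^{-5/2})$ proves the claim.

c) Let $f=(1-\varepsilon)\phi+\varepsilon\phi_\sigma$ with $\varepsilon=\sigma^{(r+2)/2}$, and let $\sigma\to0$. The functional $\theta_k^{1/2}$ is a seminorm, and $\theta_k[\varepsilon\phi_\sigma]=\sigma^{r+1-k}\theta_k[\phi]$. Hence $\theta_r\to\theta_r[\phi]$ and $\theta_{r+\nu}\to\infty$.

Thus $g_0\to0$, so $b(g_0)\ge a(g_0)-C\theta_r\to\infty$ and $\mathrm{MSE}(g_0)\to\infty$. By (7), $\mathrm{MSE}(g_{\rm MSE})$ and $a(g_{\rm MSE})$ stay bounded. In particular $g_{\rm MSE}$ stays away from zero, and both assertions follow. □
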